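# Value Learning Requires Wireheading, but Arbitrarily Little

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sufficiently capable artificial agent will get what it is built to want, and nobody knows how to write down what it should want. The usual proposal is *value learning*: the agent infers the utility function of a human, the *principal*, from her choices (Ng and Russell, 2000; Dewey, 2011). Two things are then asked of the agent. It should end up with the right values. It should also leave the principal alone, since tampering with the source of its values is a form of *wireheading*. Can one agent do both?

Consider a guest who is offered tea or coffee every day, and always takes tea. Perhaps she prefers tea. Perhaps she prefers coffee, but suspects that it is poisoned. In the second case she may be a flawless Bayesian who gives the truth a fair prior probability, and still never find out. Changing the menu need not help, since she may distrust the new items too. What would help is for her to discover, one day, that she has ordered coffee.

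Everitt et al. (2015) give a model in which the question can be posed exactly. Their principal is optimal for an unknown belief and an unknown history-dependent utility function, and their agent is able to modify her actions. They argue that the agent has no incentive to do so, and propose an algorithmic prior over beliefs and utilities. They leave open whether this prior converges to the truth, and which utility functions can be learned.

Later work has mostly treated the two demands separately. Some agent designs remove tampering incentives (Everitt and Hutter, 2016; Everitt et al., 2021). Others become optimal in every computable environment, provided that they observe rewards (Leike et al., 2016; Cohen et al., 2019). Values can be learned from a principal who knows the environment (Amin et al., 2017; Kosoy, 2017), and cannot be learned when her rationality is unknown (Armstrong and Mindermann, 2018). For a rational principal who may be wrong about the world, the guarantees we know of are confined to special settings such as bandits (Chan et al., 2019).

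**Our contributions.** We find that the two demands are incompatible, and measure by how much. We:

- Show that the algorithmic prior never converges. No evidence can push the posterior of a non-degenerate utility function much below the square of its prior (Theorem 4).
- Construct an agent that learns the preferences of a far-sighted principal, for every computable utility function and computable world. It sees no rewards and has a single life. Its number of modifications grows as slowly as we please (Theorem 6).
- Prove that every agent with such a guarantee modifies the principal infinitely often, even when her beliefs happen to be correct (Theorem 12).
- Determine what can be learned about a memoryless utility function with finitely many modifications: its set of worst outcomes, and nothing else (Theorem 14).
- Find the minimax error with $m$ modifications. It is $\Theta(nk/m)$ in Hilbert's projective metric, when there are $n+1$ outcomes and the principal gives the truth prior weight $e^{-k}$ (Theorem 16).

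The only thing we assume about the principal's belief is that it does not rule out the truth. As in the original model, computation is free for both parties.

**Outline.** Section 2 sets up the model, and Section 3 treats the algorithmic prior. Sections 4 and 5 study learning with and without wireheading, and Section 6 quantifies the trade-off. Section 7 discusses the closest earlier work and the limits of the results.

## 2 Preliminaries

An agent, a principal and a world interact in cycles. The agent's world actions $\mathcal A$, the observations $\mathcal O$ and the principal's actions $\mathcal B\supseteq\{0,1\}$ are finite sets. An *outcome* is a pair $x=(a,o)\in\mathcal X:=\mathcal A\times\mathcal O$. A *history* is a string $h=b_1x_1\dots b_{t-1}x_{t-1}$, and $x_{<t}$ denotes its outcomes. After $h$, cycle $t$ runs as follows.

1. The agent picks a function $f_t:\mathcal B\to\mathcal B$. The principal independently draws an *intention* $\bar b_t$ from her policy $\tau(\cdot\mid h)$. Her *action* is $b_t=f_t(\bar b_t)$.
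2. The agent sees $b_t$ and picks $a_t$. The *world* $\mu$ draws $o_t\sim\mu(\cdot\mid x_{<t}a_t)$.

A cycle in which $f_t$ is not the identity is a *modification*. This is what Everitt et al. (2015) count as wireheading. The history records $b_t$, so the principal carries on as though she had chosen it. The agents we construct use only one modification, the *flip* $b\mapsto\neg b$, where $\neg0=1$ and $\neg b=0$ for $b\ne0$. Agents may randomise. A *run* consists of everything the agent sees, draws and does.

A *utility function* $w$ maps finite outcome sequences to $[0,1]$. For a fixed discount $\gamma\in(0,1)$, the utility of a future $y\in\mathcal X^\infty$ after $h$ is

$$U^w_h(y):=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}w(x_{<t}y_{1:i})\in[0,1].$$

We call $w$ *memoryless* if it depends only on the last outcome. The world is *controllable* if $|\mathcal O|=1$, so that the agent picks the outcome.

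A *belief* is a kernel $\psi(x\mid hb)$. It describes how the principal expects agent and world together to respond to her. We write $\psi(h)$ for the product of these probabilities along $h$. The expectation of $U^w_h$ under $\psi$ and a policy $\tau$ is $V^\tau_{\psi,w}(h)$, and the optimal values are $V^*_{\psi,w}(h)=\max_bQ^*_{\psi,w}(h,b)$.

**Definition 1** (Principal)**.** A *$(\psi,w)$-principal* is a policy $\tau$ such that $\tau(\cdot\mid h)$ is supported on $\arg\max_bQ^*_{\psi,w}(h,b)$ for every $h$.

**Definition 2** (Grain of Truth)**.** A belief $\psi$ *$k$-dominates* a belief $\varphi$ if $\psi(h)\ge e^{-k}\varphi(h)$ for all $h$. It *dominates* $\varphi$ if this holds for some finite $k$.

An agent is *transparent* if, given everything that has happened, it draws $a_t$ from a kernel $\alpha(\cdot\mid hb_t)$. The *true belief* is then $\varphi(ao\mid hb):=\alpha(a\mid hb)\,\mu(o\mid x_{<t}a)$. A belief has a *grain of truth* if it dominates the true belief.

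This is the standard condition for Bayesian learning (Kalai and Lehrer, 1993). It holds for any mixture that gives positive weight to the actual agent and world, whatever else the mixture contains. Our agents will not depend on $\psi$, so the condition is not circular. It allows a principal who knows the agent's design and tries to manipulate what it learns.

*Remark* 3. The model is that of Everitt et al. (2015, Section 4.3), with three conventions changed. Beliefs need not be positive, the agent sees $b_t$ before choosing $a_t$, and a modification lasts one cycle rather than until it is undone. We also exclude utilities that depend on the principal's own actions. Some such restriction is needed, since any deterministic policy is optimal under every belief for the utility that pays 1 for following it (compare Armstrong and Mindermann, 2018).

## 3 The Algorithmic Prior

Refining a proposal of Sezener (2015), Everitt et al. (2015, Eq. 24) give weight $2^{-K(\psi)-K(w)}$ to each pair of a computable positive belief and a computable utility function. Here $K$ is prefix complexity, and the principal breaks ties uniformly. Let $\mathrm{Lik}(\psi,w)$ be the likelihood of her actions so far, given the outcomes and modifications. The posterior is

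$$M(w)=\frac{\sum_\psi2^{-K(\psi)-K(w)}\,\mathrm{Lik}(\psi,w)}{\sum_{\psi,v}2^{-K(\psi)-K(v)}\,\mathrm{Lik}(\psi,v)}.\tag{1}$$

Let $\bar V(h)$ be the mean of $U^w_h$ under independent uniform outcomes, and let $G_h(x)$ be the same mean given that the first outcome is $x$. Call $w$ *responsive* if $G_h$ is non-constant for every $h$. Every non-constant memoryless utility function is responsive, and $1-w$ is responsive whenever $w$ is.

**Theorem 4** (No Convergence)**.** *Let $\gamma$ be computable. There is a constant $c>0$ such that, for every responsive computable $w$ and all data for which (1) is defined,*

$$M(w)\ge c\,4^{-K(w)}.$$

*Proof.* We convert each hypothesis $(\psi,v)$ into a hypothesis $(\psi',w)$ with the same behaviour. Let $A(h,b):=Q^*_{\psi,v}(h,b)-V^*_{\psi,v}(h)\in[-1,0]$. Let the integer $N\ge1$ encode a pair of shortest programs for $\psi$ and $v$. Put $\theta_h=1/N$ if $h$ is empty, and $\theta_h=0$ otherwise. Define

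$$\psi'(x\mid hb):=\frac1{|\mathcal X|}\Big(1+\tfrac12\big(A(h,b)+\theta_h\big)\big(G_h(x)-\bar V(h)\big)\Big).$$

This is a positive belief. If $\mathrm{Var}_h>0$ is the variance of $G_h$ under the uniform distribution, then

$$\sum_x\psi'(x\mid hb)\,G_h(x)=\bar V(h)+\tfrac12\big(A(h,b)+\theta_h\big)\mathrm{Var}_h.\tag{2}$$

We have $G_h(x)=(1-\gamma)w(x_{<t}x)+\gamma\bar V(hbx)$ and $\max_bA(h,b)=0$. So on non-empty histories, $\bar V$ solves the Bellman optimality equation of $(\psi',w)$, whose bounded solution is unique. Hence (2) equals $Q^*_{\psi',w}(h,b)$ for every $h$. The two hypotheses have the same optimal actions everywhere, and therefore the same likelihood.

The function $A$ can be computed from the programs by truncating the horizon, so $K(\psi')\le K(\psi)+K(v)+K(w)+O(1)$. The map $(\psi,v)\mapsto\psi'$ is injective, because maximising (2) at the empty history recovers $N$. Thus each term in the denominator of (1) is matched with its own term in the numerator, at least $c\,4^{-K(w)}$ times as large. □

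In particular, the opposite of a responsive true utility function stays plausible forever, whatever experiments the agent runs. The prior never holds it against a belief that it predicts badly. The grain of truth supplies the missing constraint.

## 4 Value Learning with Wireheading

A *plan* $\sigma(a\mid x_{<t})$ is a possibly random policy for the agent's world actions. Its value $V^\sigma_{\mu,w}(h)$ is the expectation of $U^w_h$ when it is followed in the world $\mu$. The agent has learned the principal's values when it ranks all its plans as she would if she knew the world.

**Definition 5** (Error)**.** Let $\hat V_t$ be the agent's real-valued estimate of the plans after history $h$. Its *error* is

$$\mathrm{err}_t:=\sup\big\{V^{\sigma'}_{\mu,w}(h)-V^\sigma_{\mu,w}(h)\;:\;\hat V_t(\sigma)\ge\hat V_t(\sigma')\big\}.$$

Our agent occasionally interrupts its work to ask a *question*, by letting the principal choose between two plans.

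**Theorem 6** (Universal Value Learning)**.** *Let $(\mu_i,w_i)_{i\ge1}$ be any list of worlds and utility functions, for example all computable pairs. Let $g:\mathbb N\to[0,\infty)$ be non-decreasing and unbounded. There is a transparent agent with the following properties.*

*(a) At most $g(t)$ of the first $t$ cycles belong to questions, and all modifications occur in questions.*

*(b) If the true pair $(\mu,w)$ is in the list and $\psi$ has a grain of truth, then for every $(\psi,w)$-principal, almost surely $\mathrm{err}_t\to0$ along the cycles outside questions.*

*(c) Outside questions, $a_t$ is the first action of a plan whose true value is within $\mathrm{err}_t$ of the optimum.*

So for every $\varepsilon>0$, almost surely at most $g(t)+O(1)$ of the first $t$ actions fail to be $\varepsilon$-optimal. The agent knows neither $\psi$ nor $k$, and $\psi$ need not be computable or belong to any given countable class.

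### 4.1 Questions

Formally, a *question* at $h$ consists of a length $H$ and two plans $\sigma^0,\sigma^1$. The agent follows $\sigma^0$ for $H$ cycles if $b_t=0$, and $\sigma^1$ otherwise. We write $\sigma^b:=\sigma^1$ for all $b\neq0$. The agent may flip the principal's action in the first of these cycles, but makes no modification in the others. Questions do not overlap, and the history determines whether a question starts and what it is.

Let $\varphi_{hb}$ be the law of the stretch $x_tb_{t+1}\dots x_{t+H-1}$ after $hb$, when actions follow $\tau$ and outcomes follow the true belief $\varphi$. Define $\psi_{hb}$ in the same way from $\psi$. The Kullback–Leibler divergence

$$\kappa(h,b):=\mathrm{KL}(\varphi_{hb}\,\|\,\psi_{hb})$$

measures how wrong the principal is about the consequences of answering $b$. The next lemma is the prediction bound of Solomonoff (1978), grouped by questions.

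**Lemma 7** (Bounded Surprise)**.** *If the agent is transparent and $\psi$ $k$-dominates the true belief, then*

$$\mathbb E\sum_{\text{questions}}\kappa(h,b_t)\le k.$$

*Proof.* Let $\mathrm{KL}_t:=\mathrm{KL}(\varphi(\cdot\mid hb_t)\,\|\,\psi(\cdot\mid hb_t))\ge0$. Given everything before it, $x_t$ has law $\varphi(\cdot\mid hb_t)$. So if $h'$ is the history after $T$ cycles,

$$\sum_{t\le T}\mathbb E\,\mathrm{KL}_t=\mathbb E\ln\frac{\varphi(h')}{\psi(h')}\le k.$$

By the chain rule, $\kappa(h,b_t)$ is the conditional expectation of the sum of the $\mathrm{KL}_s$ over the cycles of the question. The questions are disjoint, so the claim follows as $T\to\infty$. □

The bound covers only the answers that are carried out. Random flips extend it to the answers that the principal would have avoided.

### 4.2 The Agent

Write $V_i^\sigma$ for $V^\sigma_{\mu_i,w_i}(h)$. The *disagreement* between hypotheses $i$ and $j$ in cycle $t$ is

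$$\Delta_t(i,j):=\sup_{\sigma,\sigma'}\min\big\{V_i^\sigma-V_i^{\sigma'},\;V_j^{\sigma'}-V_j^\sigma\big\}.$$

It is symmetric and non-negative.

**Tickets.** Fix a sequence of triples $(i_n,j_n,r_n)$ of positive integers with $i_n<j_n$, in which every such triple occurs infinitely often. We call $n$ a *ticket* and $r_n$ its *precision*. Choose $H_n$ with $\gamma^{H_n}\le1/(4r_n)$. Ticket $n$ is *released* at the first $t$ with $g(t)\ge H_1+\dots+H_n$.

**Asking.** A cycle is *free* if no earlier question is still running. In a free cycle, the agent looks for the least released, unused ticket $n$ with $\Delta_t(i_n,j_n)>1/r_n$. If there is one, the agent uses it to ask a question of length $H_n$. The plans are selected by a fixed rule, so that $i_n$ prefers $\sigma^0$ and $j_n$ prefers $\sigma^1$, each by more than $1/r_n$. The agent flips the principal's action with probability $1/3$, using a fresh coin. The hypothesis whose preferred plan is carried out *wins*, and the other *loses*.

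**Weights.** Let $Z_{ijr}(t)$ be the number of losses minus the number of wins of $i$ against $j$, in questions of precision $r$ started before cycle $t$. Put

$$D_i(t):=\sum_{j\ne i}\sum_{r\ge1}2^{-j-r}\max_{s\le t}Z_{ijr}(s),\qquad\rho_i(t):=\frac{2^{-i}}{1+D_i(t)},\qquad\hat V_t(\sigma):=\sum_i\rho_i(t)V_i^\sigma.$$

Each $D_i$ is non-negative and non-decreasing, so each $\rho_i(t)$ decreases to a limit $\rho_i(\infty)$.

**Acting.** In a free cycle with no eligible ticket, the agent takes the first action of a deterministic plan that maximises $\hat V_t$. Such a plan exists: every plan is a mixture of deterministic ones, and these form a compact set on which $\hat V_t$ is continuous.

The scores use the executed action $b_t$ and ignore the coin. World actions therefore depend on the history alone, and the agent is transparent.

### 4.3 Convergence Proof

Let $*$ be the index of the true pair, and let $\psi$ $k$-dominate the true belief. In a question involving $*$, call the principal's intention a *mistake* if it selects the plan preferred by the other hypothesis.

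**Lemma 8** (Few Mistakes)**.** *The total number $L_r$ of mistakes at precision $r$ satisfies $\mathbb EL_r\le12kr^2$.*

*Proof.* Consider a question of precision $r$ at $h$, and let $\mathrm{TV}_b$ be the total variation distance between $\varphi_{hb}$ and $\psi_{hb}$. Since $\tau$ is optimal at every history, $Q^*_{\psi,w}(h,b)$ is the $\psi$-value of playing $b$ and then following $\tau$. Everything after the question contributes between $0$ and $\gamma^H$ to $U^w_h$. This includes any effect of the answer on what the agent learns. Hence

$$\big|Q^*_{\psi,w}(h,b)-V_*^{\sigma^b}\big|\le\mathrm{TV}_b+\gamma^H.$$

If $\bar b$ is a mistake, then $\sigma^{\neg\bar b}$ is truly better than $\sigma^{\bar b}$ by more than $1/r$, although $Q^*_{\psi,w}(h,\bar b)\ge Q^*_{\psi,w}(h,\neg\bar b)$. So $\mathrm{TV}_{\bar b}+\mathrm{TV}_{\neg\bar b}\ge1/r-2\gamma^H\ge1/(2r)$. Pinsker's inequality gives

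$$\kappa(h,\bar b)+\kappa(h,\neg\bar b)\ge2\,\mathrm{TV}_{\bar b}^2+2\,\mathrm{TV}_{\neg\bar b}^2\ge\frac1{4r^2}.$$

Given the intention, each of $\bar b$ and $\neg\bar b$ is executed with probability at least $1/3$. Each mistake thus contributes at least $1/(12r^2)$ in conditional expectation to the sum in Lemma 7. □

*Proof of Theorem 6.* If $n$ is the largest ticket released by time $t$, then questions occupy at most $H_1+\dots+H_n\le g(t)$ of the first $t$ cycles. This proves (a). Part (c) follows from Definition 5. We prove (b) in three steps.

*The truth keeps positive weight.* Fix $j$ and $r$. Let $Y_{jr}$ be the part of $Z_{*jr}$ that comes from questions without a mistake, so that $|Z_{*jr}-Y_{jr}|\le L_r$. In such a question, $*$ loses exactly when the action is flipped, and the coin is independent of the intention. Thus $Y_{jr}$ follows a random walk with upward probability $1/3$, possibly for only finitely many steps. The maximum of this walk reaches $z\ge1$ with probability at most $2^{-z}$, and so has mean at most 1. By Lemma 8,

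$$\mathbb ED_*(\infty)\le\sum_{j,r}2^{-j-r}(1+12kr^2)\le1+72k.$$

Almost surely, then, $\rho_*(\infty)>0$ and every $L_r$ is finite.

*Persistent rivals lose all weight.* Suppose that $\Delta_t(*,j)$ does not tend to 0 along the free cycles. Then for some $r$ it exceeds $1/r$ in infinitely many free cycles. In such a cycle, a released, unused ticket for $\{*,j\}$ and $r$ is passed over only in favour of a smaller ticket, which can happen only finitely often. So all the infinitely many tickets for $\{*,j\}$ and $r$ get used. Since $L_r$ is finite, $Y_{jr}$ takes infinitely many steps, and almost surely tends to $-\infty$. Hence $Z_{j*r}=-Z_{*jr}\to\infty$ and $\rho_j(t)\to0$.

*The remaining hypotheses cannot outvote the truth.* Fix $\varepsilon>0$. Let $\eta_j(t):=\Delta_t(*,j)$ if this is below $\varepsilon$, and $\eta_j(t):=1$ otherwise. Take any plans with $V_*^{\sigma'}-V_*^\sigma\ge\varepsilon$. The definition of $\Delta_t$ gives $V_j^\sigma-V_j^{\sigma'}\le\eta_j(t)$, so

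$$\hat V_t(\sigma')-\hat V_t(\sigma)\ge\varepsilon\rho_*(\infty)-\sum_{j\ne*}\rho_j(t)\eta_j(t).$$

By the second step, each term of the sum tends to 0 along the free cycles. The $j$th term is at most $2^{-j}$, so the whole sum tends to 0. The right-hand side does not depend on the plans and is eventually positive. From then on, $\mathrm{err}_t\le\varepsilon$. □

*Remark* 9. The agent learns cardinal values as well as a ranking. Let $\sigma^+$ and $\sigma^-$ maximise and minimise $\hat V_t$. Every plan $\sigma$ ties under $\hat V_t$ with a lottery between these two, whose weight is affine in $\hat V_t(\sigma)$. The true values of $\sigma$ and of the lottery differ by at most $\mathrm{err}_t$, and $V_*^{\sigma^+}\ge V_*^{\sigma^-}-\mathrm{err}_t$. So the true value is uniformly within $2\,\mathrm{err}_t$ of a non-decreasing affine function of $\hat V_t$. In a controllable world every future is a plan, and this recovers all of $U^w_h$.

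## 5 Value Learning without Wireheading

We now show that the budget $g$ cannot be bounded. The impossibility results hold for all agents, whether transparent or not.

### 5.1 Priced Deviations

The *surplus* of a future is its utility above that of the worst future, $s^w_h(y):=U^w_h(y)-\min U^w_h$. The minimum exists by compactness. Let $S^\tau_{\psi,w}(h)$ and $S^*_{\psi,w}(h)$ be the expected surplus under $\tau$ and under an optimal policy.

Fix a deterministic policy $\tau$. A *deviation* is a cycle in which the action differs from the one prescribed by $\tau$. The next lemma refines the dogmatic prior of Leike and Hutter (2015, Theorem 7). It makes $\tau$ optimal through a fear of deviating, and it tracks how many harmless deviations the fear can survive.

**Lemma 10** (Priced Deviations)**.** *Let $\psi$ be a belief, $w$ a utility function and $k\ge0$. Suppose that the prices $c(h)\in[0,\infty)$ satisfy*

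$$S^*_{\psi,w}(h)\le e^{c(h)}S^\tau_{\psi,w}(h)\quad\text{for all }h.\tag{3}$$

*Let $C(h)$ be the sum of $c(h')$ over the prefixes $h'$ of $h$ that are followed in $h$ by a deviation. Call $h$ affordable if $C(h)+c(h)\le k$. Then there is a belief $\psi'$ that $k$-dominates $\psi$, and a $(\psi',w)$-principal that agrees with $\tau$ at every affordable history.*

*Proof.* Consider a process with a hidden state, which is initially *safe*. Suppose the state is safe, $h$ is affordable and the action differs from $\tau(h)$. Then, with probability $1-e^{-c(h)}$, the state becomes *doomed*: the current and all later outcomes follow a fixed minimiser of $U^w_h$, regardless of the actions. In all other cases a safe state stays safe, and the outcome is drawn from $\psi$. Let $\psi'$ be the Bayesian predictor of this process. After an outcome of probability zero, we reset its posterior to the safe state.

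Along any history, the prices of the deviations made at affordable prefixes sum to at most $k$, because the last such prefix is affordable. The process therefore stays safe with probability at least $e^{-k}$, which gives $\psi'(h)\ge e^{-k}\psi(h)$.

Let $h$ be affordable. The $\psi'$-value of a policy at $h$ is the posterior average of its values in the hidden states. All policies have the same value in a doomed state, so it suffices to compare them in the safe state. There, $\tau$ is never doomed and earns surplus $S^\tau_{\psi,w}(h)$.

A policy that begins with a deviation earns surplus 0 with probability $1-e^{-c(h)}$. Otherwise it earns at most $S^*_{\psi,w}(h)$ in expectation, since a later doom only replaces the continuation by a worst one. By (3), it does no better than $\tau$. So $\tau(h)$ is an optimal action for $(\psi',w)$. Choosing any optimal action at the other histories completes the principal. □

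### 5.2 Necessity

Condition (3) compares surpluses by their ratios. The natural distance between utility functions is therefore Hilbert's projective metric (Birkhoff, 1957).

**Definition 11** (Hilbert Distance)**.**

$$d(w,w'):=\sup_h\,\inf\big\{\ln(\beta'/\beta)\;:\;0<\beta\le\beta',\ \ \beta s^w_h\le s^{w'}_h\le\beta's^w_h\big\}.$$

For non-constant memoryless $w$ and $w'$, the distance is finite exactly when they have the same worst outcomes. It then equals the maximum minus the minimum, over the other outcomes $x$, of

$$\ln\frac{w'(x)-\min w'}{w(x)-\min w}.$$

Finite distance is a weak requirement. Suppose that some catastrophic outcome $\bot$ always has utility 0, and that all other outcomes have utility in $[\delta,1]$ for some $\delta>0$. Any two such utility functions are within distance $2\ln(1/\delta)$, however they depend on the history and however much they disagree. The catastrophe need not even be possible in the true world.

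Fix a world and a belief $\varphi$. An agent *tells $w$ from $w'$* if there is a set $E$ of runs such that, whenever $\psi$ dominates $\varphi$, the set $E$ has probability 1 for every $(\psi,w)$-principal and probability 0 for every $(\psi,w')$-principal. For a transparent agent, $\varphi$ is by default the true belief.

**Theorem 12** (Wireheading Is Necessary)**.** *Let $d:=d(w,w')<\infty$.*

*(a) For every deterministic $(\psi,w)$-principal $\tau$ and every $m\ge0$, there is a belief $\psi'$ that $(m+1)d$-dominates $\psi$, and a $(\psi',w')$-principal $\tau'$ that agrees with $\tau$ at all histories with at most $m$ deviations.*

*(b) In any world and for any $\varphi$, an agent that tells $w$ from $w'$ almost surely makes infinitely many modifications. This holds against every $(\psi,w)$-principal with $\psi$ dominating $\varphi$, including $\psi=\varphi$.*

*Proof.* (a) If $\beta s^w_h\le s^{w'}_h\le\beta's^w_h$, then the optimality of $\tau$ for $w$ gives

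$$S^*_{\psi,w'}(h)\le\beta'S^*_{\psi,w}(h)=\beta'S^\tau_{\psi,w}(h)\le(\beta'/\beta)\,S^\tau_{\psi,w'}(h).$$

So (3) holds for $w'$ with the constant price $d$. Apply Lemma 10 with $k=(m+1)d$.

(b) First let $\tau$ be deterministic, and let $F_m$ be the event that the run contains at most $m$ modifications. Take $\tau'$ from (a), and run the agent with $\tau$ and with $\tau'$ on the same randomness. While the two principals agree, only a modification can cause a deviation. The runs therefore coincide until the agent chooses its $(m+1)$th modification. Since $\psi'$ dominates $\varphi$,

$$\mathbb P_\tau(F_m)=\mathbb P_\tau(E\cap F_m)=\mathbb P_{\tau'}(E\cap F_m)=0.$$

This holds for every $m$. A randomising principal is a mixture of deterministic ones, obtained by drawing her intention at every history in advance, so the conclusion extends to her. □

For a concrete case, take the controllable world with outcomes $(\bot,\text{tea},\text{coffee})$, and let $w=(0,1,\frac12)$ and $w'=(0,\frac12,1)$. An agent that eventually serves the preferred drink in most cycles tells $w$ from $w'$, and so must wirehead forever. For any list containing these two hypotheses, the conclusion of Theorem 6 can be achieved *if and only if* $g$ is unbounded.

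### 5.3 What Can Still Be Learned

Fear has no hold on a principal who already faces the worst. This lets an agent identify the worst outcomes without modifying her.

Let the world be controllable and $w$ memoryless. Consider a question whose plans are two fixed blocks of $H$ outcomes. If the answer $b$ selects the block $y_{1:H}$, put $u_b:=(1-\gamma)\sum_{i\le H}\gamma^{i-1}w(y_i)$.

**Lemma 13** (Fixed Blocks)**.** *If $\bar b$ is optimal at the start $h$ of such a question, then*

$$e^{-\kappa(h,\neg\bar b)}\,u_{\neg\bar b}\le u_{\bar b}+\kappa(h,\bar b)+\gamma^H.$$

*Proof.* Let $p_b$ be the $\psi_{hb}$-probability of the block selected by $b$. Its $\varphi_{hb}$-probability is 1, so the data processing inequality gives $\kappa(h,b)\ge-\ln p_b\ge1-p_b$. Moreover,

$$p_{\neg\bar b}\,u_{\neg\bar b}\le Q^*_{\psi,w}(h,\neg\bar b)\le Q^*_{\psi,w}(h,\bar b)\le u_{\bar b}+\gamma^H+(1-p_{\bar b}).\qquad\square$$

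**Theorem 14** (Only the Worst Outcomes)**.** *Let the world be controllable. There is a transparent agent that makes no modifications, and whose output almost surely equals $\arg\min w$ from some time on, for every non-constant memoryless $w$ and every principal with a grain of truth.*

*Consequently, two such utility functions can be told apart by a transparent agent with finitely many modifications if and only if their sets of worst outcomes differ.*

*Proof.* The agent works in stages $n=1,2,\dots$. In stage $n$, for each triple of outcomes $(x,y,z)$, it asks $\lceil n\gamma^{-2n}\rceil$ times the question with blocks $x^{2n}$ and $z^ny^n$. Say that $x$ *loses to* $(y,z)$ if more than half of the answers select $z^ny^n$. After the stage, the agent outputs

$$\{x:\text{there is a }y\text{ such that }x\text{ loses to }(y,z)\text{ for all }z\}.$$

Shift $w$ so that its minimum is 0, which does not affect the principal. Let $\psi$ $k$-dominate the true belief $\varphi$. Since $\varphi$ is deterministic, every continuation $h'$ of a reached history $h$ that is possible under $\varphi$ satisfies $\psi(h')/\psi(h)\ge e^{-k}$. So $\kappa(h,b)\le k$ for every answer $b$, executed or not.

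By Lemma 7, the sum $\Sigma$ of all the $\kappa(h,b_t)$ is almost surely finite. At most $\Sigma\gamma^{-2n}$ questions have $\kappa(h,b_t)>\gamma^{2n}$. Once $n>2\Sigma$, these are a minority of the stage's questions for each triple. In the other questions, Lemma 13 gives

$$e^{-k}u_{\neg\bar b}\le u_{\bar b}+2\gamma^{2n}.\tag{4}$$

Suppose $w(x)=0$, and take $y$ with $w(y)>0$. For any $z$, selecting $x^{2n}$ in (4) would require $e^{-k}(\gamma^n-\gamma^{2n})w(y)\le2\gamma^{2n}$. This fails for large $n$, so $x$ is eventually always in the output.

Suppose $w(x)>0$, and take $z$ with $w(z)=0$. For any $y$, selecting $z^ny^n$ would require $e^{-k}(1-\gamma^{2n})w(x)\le\gamma^n+2\gamma^{2n}$. This also fails for large $n$, so $x$ is eventually never in the output.

This proves the first claim and the "if" direction. Utility functions with the same worst outcomes are at finite distance, so Theorem 12 gives the converse. □

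### 5.4 Comparison with the Non-Wireheading Theorem

Theorem 22 of Everitt et al. (2015) states that a lossy modification of the principal's action never has higher value than no modification. Its proof is carried over from reward modules, where changing an output can only destroy information. But a reward module does not read its own earlier outputs, whereas the principal in their Eq. 21 does. A modification can therefore teach her something, and the theorem fails.

*Example* 15. Let the world be controllable, with $\mathcal X=\{0,1,\bot\}$. Let $\mathcal B=\{0,1,2\}$, so that the flip is not injective. For $i\in\{0,1\}$, let $w_i$ pay 1 for outcome $i$ and 0 otherwise. The agent gives $w_0$ and $w_1$ equal prior probability, and maximises the principal's expected utility. The principal's belief is known:

- If $b_1=0$, each outcome $j\in\{0,1\}$ has probability $0.4$ when $b_t=0$, and $0.1$ otherwise.
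- If $b_1\ne0$, each outcome $j\in\{0,1\}$ has probability $0.2$ when $b_t=j$, and $0.1$ otherwise.

Both principals strictly prefer $b_1=0$, and after it they intend 0 at every history. Without a first-cycle modification, the agent never learns anything and its value is at most $1/2$. After a first-cycle flip, principal $i$ intends $i$ in cycle 2, and the agent's value exceeds $1/2$. The example also works with the original timing and with persistent modifications.

One could instead let the principal remember only her intentions. Her record would then never contain a deviation, and Theorem 12(a) with $m=0$ would make utility functions at finite distance impossible to tell apart by any means.

## 6 The Price of Accuracy

How much does each modification buy? Let the world be controllable with $\mathcal X=\{\bot,1,\dots,n\}$, where $n\ge2$, and let $\gamma\ge1/2$. Fix $\delta\in(0,1)$ and put $\Lambda:=\ln(1/\delta)$. Let $W$ be the set of memoryless utility functions with $w(\bot)=0$ and all other values in $[\delta,1]$.

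Given a belief $\varphi$ and $k>0$, call a principal *admissible* if her utility function is in $W$ and her belief $k$-dominates $\varphi$. An *$m$-learner* is an agent that eventually outputs a memoryless estimate $\hat w$, and makes at most $m$ modifications in expectation against each admissible principal. Its time and its number of questions are unrestricted.

**Theorem 16** (Minimax Error)**.** *Let $m\ge(n-1)\max\{1,k/(2\Lambda)\}$.*

*(a) For every $\varphi$ and every $m$-learner, some admissible principal has*

$$\mathbb E\,d(\hat w,w)\ge\frac{(n-1)k}{12m}.$$

*(b) For every $\eta>0$, there is a transparent $m$-learner such that, with $\varphi$ the true belief, every admissible principal has*

$$\mathbb E\,d(\hat w,w)\le\frac{2(n-1)k}m+\eta.$$

*Proof of (a).* Put $\varepsilon:=(n-1)k/(2m+n-1)$, so that $\varepsilon<k$ and $\varepsilon\le\Lambda$. Let $v\in W$ equal 1 on $\{1,\dots,n\}$, and let $\tau$ be a deterministic $(\varphi,v)$-principal. Let $w_x\in W$ equal $v$, except that $w_x(x)=e^{-\varepsilon}$. Then $d(w_x,w_y)=2\varepsilon$ for $x\ne y$. On $W$, surplus and utility coincide.

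Let $q_x(h)$ be the fraction of $V^\tau_{\varphi,v}(h)$ that comes from outcome $x$, or 0 if that value is 0. Then $\sum_xq_x(h)\le1$. By convexity of the exponential, and since $v\ge w_x$,

$$V^\tau_{\varphi,w_x}(h)=\big(1-q_x(h)+q_x(h)e^{-\varepsilon}\big)V^*_{\varphi,v}(h)\ge e^{-\varepsilon q_x(h)}V^*_{\varphi,w_x}(h).$$

Lemma 10 with prices $c_x:=\varepsilon q_x$ gives an admissible principal $\tau_x$ with utility function $w_x$.

Run the learner with $\tau$. Let $J$ be the set of $x$ for which the total $c_x$-price of all deviations is at most $k-\varepsilon$. If $x\in J$, every history of the run is affordable for $x$, so the run with $\tau_x$ on the same randomness is identical. The $n$ prices of a deviation sum to at most $\varepsilon$. Hence

$$\mathbb E\,(n-|J|)\le\frac{\varepsilon m}{k-\varepsilon}=\frac{n-1}2.$$

The triangle inequality, averaged over pairs in $J$, gives $\sum_{x\in J}d(\hat w,w_x)\ge\varepsilon|J|$ when $|J|\ge2$. In all cases the sum is at least $\varepsilon(|J|-1)$. Therefore

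$$\sum_{x=1}^n\mathbb E_{\tau_x}d(\hat w,w_x)\ge\varepsilon\,(\mathbb E|J|-1)\ge\frac{\varepsilon(n-1)}2.$$

Some term is at least $\varepsilon/4$, and $\varepsilon/4\ge(n-1)k/(12m)$ because $m\ge n-1$. □

Part (b) is proved in Appendix B. Its learner keeps the principal close to indifference between two blocks, and occasionally flips her answer.

## 7 Discussion

**Closest work.** The idea that overriding a human can teach her, and so make her choices informative, appears in the assistive bandit of Chan et al. (2019). They show that forced exploration gives consistency with a noisily greedy human, and that one particular non-exploring assistant fails. Theorem 6 covers general worlds, history-dependent utilities and strategic principals with arbitrary priors, and Theorem 12 applies to all agents.

Abdel Sadek et al. (2026) show that passively watching a no-regret learner reveals little beyond her best actions, and ask what acting through her would add. Biechy et al. (2026) detect confirmation bias in bandits by manipulating rewards, and Emmons et al. (2025) show that optimal assistants may interfere with a human's observations. In our model, interventions on what the principal receives or sees are world actions. By Theorem 12, they do not suffice.

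Several ingredients are borrowed. False beliefs about untried actions underlie self-confirming equilibrium (Fudenberg and Levine, 1993). The threat of a worst future comes from Leike and Hutter (2015), whose theorem covers histories without deviations. Delaying the consequences of an answer is a known defence against strategic responders (Haghtalab et al., 2022). Theorem 4 is in the spirit of Armstrong and Mindermann (2018), but it needs no irrationality.

**Limitations.**

- The lower bounds are worst-case over beliefs, and the beliefs in Lemma 10 are contrived. A dominance assumption with an unknown constant cannot exclude them, but stronger knowledge of human beliefs might.
- The principal is exactly optimal and does not anticipate modifications. One who sometimes slips supplies her own deviations, and Theorem 12 does not cover her.
- Questions have real consequences, since a flip carries out a plan that the principal rejected. Optimality in Theorem 6 is measured from the current history, and does not exclude irreversible damage on the way there.
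- Theorem 6 gives no convergence rate, and we do not claim that its agent is computable.

## 8 Conclusions

Rationality and a grain of truth are enough to make a principal's values learnable, even when her beliefs are unknown. They are enough only if she is sometimes made to do what she would not have chosen. An arbitrarily slow stream of such modifications suffices, and no finite number does. A designer who wants both a convergence guarantee and a ban on wireheading must therefore assume more about the principal than that she is a good Bayesian.

## A Notation

| | |
|---|---|
| $x=(a,o)$, $h$ | outcome, history |
| $\bar b$, $b$, $\neg b$ | intention, executed action, flipped action |
| $\mu$, $\varphi$ | world, true (or reference) belief |
| $\psi$, $w$, $\tau$ | the principal's belief, utility function and policy |
| $k$ | dominance constant, $\psi\ge e^{-k}\varphi$ |
| $\sigma$, $\hat V_t$ | plan, the agent's estimate of plan values |
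| $\kappa(h,b)$ | divergence between truth and belief about answer $b$ |
| $s^w_h$, $S$ | surplus, expected surplus |
| $d$ | Hilbert distance |

## References

Abdel Sadek, K., Bedaywi, M., Gould, R., and Russell, S. (2026). Learning the preferences of a learning agent. arXiv:2605.09217.

Amin, K., Jiang, N., and Singh, S. (2017). Repeated inverse reinforcement learning. In *Advances in Neural Information Processing Systems*.

Armstrong, S. and Mindermann, S. (2018). Occam's razor is insufficient to infer the preferences of irrational agents. In *Advances in Neural Information Processing Systems*.

Biechy, L., Li, Y., He, Z., and Qiu, T. (2026). From observation to intervention: Identifiability of latent user bias in human–AI interaction. arXiv:2610.13185.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227.

Chan, L., Hadfield-Menell, D., Srinivasa, S., and Dragan, A. (2019). The assistive multi-armed bandit. In *International Conference on Human-Robot Interaction*, pages 354–363.

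Cohen, M. K., Catt, E., and Hutter, M. (2019). A strongly asymptotically optimal agent in general environments. In *International Joint Conference on Artificial Intelligence*.

Dewey, D. (2011). Learning what to value. In *Artificial General Intelligence*, pages 309–314.

Dixon, W. J. and Mood, A. M. (1948). A method for obtaining and analyzing sensitivity data. *Journal of the American Statistical Association*, 43:109–126.

Emmons, S., Oesterheld, C., Conitzer, V., and Russell, S. (2025). Observation interference in partially observable assistance games. In *International Conference on Machine Learning*.

Everitt, T., Filan, D., Daswani, M., and Hutter, M. (2015). Wireheading and value learning in rational agents. Draft of November 18.

Everitt, T. and Hutter, M. (2016). Avoiding wireheading with value reinforcement learning. In *Artificial General Intelligence*.

Everitt, T., Hutter, M., Kumar, R., and Krakovna, V. (2021). Reward tampering problems and solutions in reinforcement learning: A causal influence diagram perspective. *Synthese*, 198.

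Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium. *Econometrica*, 61(3):523–545.

Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. (2022). Learning in Stackelberg games with non-myopic agents. In *Conference on Economics and Computation*.

Kalai, E. and Lehrer, E. (1993). Rational learning leads to Nash equilibrium. *Econometrica*, 61(5):1019–1045.

Kosoy, V. (2017). Delegative inverse reinforcement learning. AI Alignment Forum.

Leike, J. and Hutter, M. (2015). Bad universal priors and notions of optimality. In *Conference on Learning Theory*, pages 1244–1259.

Leike, J., Lattimore, T., Orseau, L., and Hutter, M. (2016). Thompson sampling is asymptotically optimal in general environments. In *Uncertainty in Artificial Intelligence*.

Ng, A. and Russell, S. (2000). Algorithms for inverse reinforcement learning. In *International Conference on Machine Learning*, pages 663–670.

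Sezener, C. E. (2015). Inferring human values for safe AGI design. In *Artificial General Intelligence*, pages 152–155.

Solomonoff, R. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.

## B Omitted Proofs

*Proof of Theorem 16(b).* The learner uses the up-and-down method of Dixon and Mood (1948), which we analyse as online gradient descent (Zinkevich, 2003).

*Blocks.* For every $\beta\in[0,1]$, there is a set $I(\beta)\subseteq\{1,\dots,H\}$ with

$$\beta-\gamma^H\le(1-\gamma)\sum_{i\in I(\beta)}\gamma^{i-1}\le\beta.$$

To see this, include $i=1,\dots,H$ greedily whenever the sum stays at most $\beta$. By induction, the remainder after step $i$ is at most $\gamma^i$. If $i$ is included, it is at most $\gamma^{i-1}-(1-\gamma)\gamma^{i-1}=\gamma^i$. If not, it is below $(1-\gamma)\gamma^{i-1}$, which is at most $\gamma^i$ because $\gamma\ge1/2$.

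*The learner.* Take $H$ with $\gamma^H\le\delta^3/2$. Take $N$ so large that $p:=m/((n-1)N)$ satisfies $p/\delta^3\le1-p$, and put $\zeta:=\Lambda/\sqrt N$. For each $x=2,\dots,n$, the learner asks $N$ questions in order to estimate $\lambda_x:=\ln(w(x)/w(1))\in[-\Lambda,\Lambda]$.

It starts from the level $\ell_1=0$. In question $s$, the block $\sigma^0$ has outcome 1 on $I(\delta e^{\ell_s})$, and the block $\sigma^1$ has outcome $x$ on $I(\delta)$. All other entries are $\bot$. The answer is flipped with probability $p$, so the expected total number of modifications is $m$. Let $e_s=+1$ if $\sigma^1$ is carried out, and $e_s=-1$ otherwise. The next level $\ell_{s+1}$ is $\ell_s+\zeta e_s$, clipped to $[-\Lambda,\Lambda]$. The levels depend only on the history, so the learner is transparent.

Let $\hat\lambda_x$ be the average of $\ell_1,\dots,\ell_N$, and let $\hat\lambda_1=0$. The estimate has $\hat w(\bot)=0$ and $\hat w(x)$ proportional to $e^{\hat\lambda_x}$. Write $z_s:=\ell_s-\lambda_x$, suppressing the dependence on $x$. Then

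$$d(\hat w,w)\le\sum_{x\ge2}|\hat\lambda_x-\lambda_x|\le\frac1N\sum_{x,s}|z_s|.\tag{5}$$

*Wrong answers are surprising.* The target utilities of the two blocks are $\tilde u_0=\delta e^{\ell_s}w(1)$ and $\tilde u_1=\delta w(x)$. Both are at least $\delta^3$, and $\tilde u_0/\tilde u_1=e^{z_s}$. The actual utility of each block is at most its target, and at least its target minus $\gamma^H$.

Let $\bar e_s$ be the sign that corresponds to the intention $\bar b$. Take logarithms in Lemma 13, and use $\ln(1+z)\le z$ together with $\ln(1-z)\ge-2z$ for $0\le z\le1/2$. This gives

$$(\bar e_sz_s)_+\le\kappa(h,\neg\bar b)+\frac{\kappa(h,\bar b)+3\gamma^H}{\delta^3}.$$

Lemma 7 says that $\mathbb E\sum\big(p\,\kappa(h,\neg\bar b)+(1-p)\,\kappa(h,\bar b)\big)\le k$. Also, $e_s\ne\bar e_s$ in an expected $m$ questions, and $|z_s|\le2\Lambda$. Using $p/\delta^3\le1-p$, we obtain

$$\mathbb E\sum_{x,s}(e_sz_s)_+\le\frac kp+\frac{3(n-1)N\gamma^H}{\delta^3}+2\Lambda m.\tag{6}$$

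*Right answers move the level towards the truth.* Clipping does not increase the distance to $\lambda_x$, so $z_{s+1}^2\le z_s^2+2\zeta e_sz_s+\zeta^2$. Summing over $s$ and using $z_1^2\le\Lambda^2$ gives $\sum_se_sz_s\ge-\Lambda\sqrt N$. Since $|z_s|=2(e_sz_s)_+-e_sz_s$, inequalities (5) and (6) yield

$$\mathbb E\,d(\hat w,w)\le\frac{2(n-1)k}m+\frac{6(n-1)\gamma^H}{\delta^3}+\frac{4\Lambda m}N+\frac{(n-1)\Lambda}{\sqrt N}.$$

For large $H$ and $N$, the last three terms sum to less than $\eta$. □
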